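# OPTIMALITY CONDITIONS FOR FINITE STRAIN CONTACT AT STRICTLY STABLE ENERGY MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove first order optimality conditions for the boundary control of polyconvex hyperelastic bodies on Lipschitz domains, with mixed boundary conditions and with a plane obstacle or its cubic normal compliance regularization. Neither regularity of the state nor smallness of the load is assumed. We require multiplicative growth bounds for the stored energy, and quadratic growth of the total energy at the optimal state in a distance adapted to the material. Competing global minimizers, if present, must be separable from the state by a boundary force, and they contribute an additional multiplier. The adjoint equation holds in the same spatial weak form as the equilibrium equation, and in classical form if the state is bi-Lipschitz. For a slightly prestressed Mooney–Rivlin shell without contact, we show that the usual formal KKT system can fail at a smooth, unique optimal solution.

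## 1. Introduction

In finite strain elasticity, the deformation caused by a given load is found by minimizing a non-convex energy that blows up under total compression. For polyconvex materials, minimizers exist by the theory of Ball [1], which Ciarlet and Nečas extended to contact [6]. Optimal control problems with such minimizers as states were introduced by Lubkoll, Schiela and Weiser [12]. Schiela and Stöcklein [17] proved existence of optimal controls in the presence of an obstacle and analyzed a normal compliance regularization.

Numerical methods for these problems are based on an adjoint equation [11, 12, 17], whose derivation has remained formal. The reasons are explained in ([17], Sect. 6). Energy minimizers need not be unique, and they are not known to satisfy the weak Euler–Lagrange equation. Sensitivity with respect to the load is classically obtained from the implicit function theorem in $W^{2,q}$ with $q>3$ [5, 20]. This excludes mixed boundary conditions in general, as well as controls in $L^2$. It has therefore been open when an optimal solution possesses an adjoint state.

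We obtain an adjoint state from a stability property instead of regularity. A minimizer is called *strictly stable* if the total energy grows quadratically around it, in a distance adapted to the stored energy. Our main result, Theorem 4.1, gives an optimality system at every locally optimal pair with a strictly stable state. If other global minimizers exist, we assume that some boundary force separates them from this state. The state is only assumed to have finite energy, so it may be unbounded or non-injective and its Jacobian may degenerate. The adjoint equation is tested with vector fields on the deformed configuration, as is Ball's equilibrium equation [2]. For the unregularized contact problem the system is one of weak stationarity: it contains complementarity for the adjoint state, but no sign conditions.

The proof does not solve the linearized problem. We pull a perturbed minimizer back by a diffeomorphism of space, which preserves the determinant constraint. Strict stability then bounds the distance between the true response and any test field by the residual of that field in the linearized equation. A separation argument turns this estimate into an adjoint state.

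Several ingredients have predecessors. Composition with diffeomorphisms was used by Ball [2] and by Francfort and Mielke [8], and quadratic growth is a standard hypothesis in perturbation analysis [3]. Linearization without the implicit function theorem is known at a stress-free reference configuration [7] and at a residually stressed one [16]. Growth of the energy around an extremal was studied by Grabovsky and Mengesha [10] and, through nonlinear Gårding inequalities, by Campos Cordero and Kristensen [4]. These two works treat integrands without a determinant barrier. Our Proposition 3.4 and the lower semicontinuity argument in Section 5.2 are counterparts of arguments in [4]. Geometric rigidity [9] was applied to small strain equilibria by Spector and Spector [18]. In finite dimensional bi-level optimization, multipliers for competing minimizers and the failure of the first order approach go back to Mirrlees [15], see also [19]. The corresponding theory for convex variational inequalities starts with Mignot [14].

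Section 2 fixes the setting. In Section 3, we prove the residual estimate and deduce differentiability of strictly stable minimizers with respect to the load, provided that the linearized operator is injective. Section 4 contains the optimality conditions.

In Section 5, we show that for bi-Lipschitz states strict stability is ordinary quadratic growth in $H^1$. For states with small strains and possibly large rotations, it follows from positivity of the second variation. We also construct a material with a strictly stable minimizer whose gradient is unbounded at a Dirichlet–Neumann junction. Section 6 shows that the formal KKT system is not a necessary condition in general, even for smooth states.

## 2. Energy minimizers and their optimal control

### 2.1. The elastic problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with outer normal $\nu$. Up to a null set, $\partial\Omega$ is the disjoint union of relatively open sets $\Gamma_D$, $\Gamma_N$ and $\Gamma_C$, of which only $\Gamma_C$ may be empty. We write $H^1=H^1(\Omega;\mathbb R^3)$, and $H^1_D$ for the subspace with zero trace on $\Gamma_D$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The control space is $U=L^2(\Gamma_N;\mathbb R^3)$, with scalar product $\langle\cdot,\cdot\rangle$. Further, $id$ is the identity mapping, $Id$ the identity matrix, and $\mathbb M^3_+$ the set of $3\times3$ matrices with positive determinant.

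The following assumption holds throughout.

**Assumption 2.1.** The stored energy $W\in C^2(\mathbb M^3_+)$ satisfies $W\ge1$ and has these properties.

1. $W$ is polyconvex, and $W(G)\to\infty$ as $\det G\to0^+$.
2. $W(G)\ge c\,(|G|^m+|\operatorname{Cof}G|^s+(\det G)^r)$ with $c>0$, $m\ge2$, $s\ge m/(m-1)$ and $r>1$.
3. For all $G\in\mathbb M^3_+$ and all matrices $L$,
$$|W'(G):LG|\le C\,W(G)|L|,\qquad |W''(G)[LG,LG]|\le C\,W(G)|L|^2 .$$

The first bound in (3) is condition (C1) of [2], and the second is its analogue of second order. Since $\operatorname{Cof}$ and $\det$ are multiplicative, the Mooney–Rivlin energy

$$W(G)=a_1|G|^2+a_2|\operatorname{Cof}G|^2+a_3(\det G)^2-a_4\log\det G+\text{const},\qquad a_i>0,\tag{2.1}$$

used in [17] satisfies Assumption 2.1 if the constant is large enough. We set

$$E(z)=\int_\Omega W(\nabla z)\,dx,\qquad P(z)=\frac13\int_{\Gamma_C}[-z_3]_+^3\,ds,\qquad I(z,u)=E(z)+\gamma P(z)-\langle u,z\rangle,$$

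$$\mathcal A=\{z\in id+H^1_D:\ \det\nabla z>0\text{ a.e.},\ E(z)<\infty\}.$$

The total energy $I(\cdot,u)$ is minimized over a set $\mathcal Y$, and we treat two cases together.

- In the *contact case*, $\mathcal Y=\{z\in\mathcal A: z_3\ge0\text{ a.e. on }\Gamma_C\}$ and $\gamma=0$.
- In the *regularized case*, $\mathcal Y=\mathcal A$ and $\gamma\ge0$ is fixed.

Local minimizers are understood with respect to the norm of $L^2(\Omega)$. The functional $P$ is convex and of class $C^2$ on $L^3(\Gamma_C)$, and the trace operator $H^1\to L^3(\partial\Omega)$ is compact. From the existence theory we need one fact.

**Theorem 2.2** ([1]; [5], Proof of Thm. 7.7-1)**.** *For each $M$, the set $\{z\in\mathcal A:E(z)\le M\}$ is weakly sequentially compact in $H^1$.*

Hence, for $\ell\in(H^1)^*$, the functional $I(\cdot,u)-\ell$ attains its minimum on every non-empty intersection of $\mathcal Y$ with a closed subset of $L^2(\Omega)$.

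**Lemma 2.3.** *Let $y$ be a global minimizer of $I(\cdot,u)$, let $t_n\to0^+$ and let $v_n\rightharpoonup v$ in $U$. If $z_n$ is a global minimizer of $I(\cdot,u+t_nv_n)$, then a subsequence converges weakly in $H^1$ to a global minimizer $z$ of $I(\cdot,u)$ with $\langle v,z-y\rangle\ge0$.*

*Proof.* We have $0\le I(z_n,u)-I(y,u)\le t_n\langle v_n,z_n-y\rangle$. By coercivity, $E(z_n)$ is bounded. The claim follows from Theorem 2.2 and compactness of the trace. □

### 2.2. The optimal control problem

For $y_d\in L^2(\Omega)$ and $\alpha>0$ we consider

$$\min\ J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_U^2\qquad\text{s.t.}\quad y\in\operatorname*{argmin}_{z\in\mathcal Y}I(z,u).\tag{2.2}$$

Our two cases correspond to problems (4.1) and (4.2) of [17]. A feasible pair is *locally optimal* if it is optimal among the feasible pairs in a neighborhood in $H^1\times U$. In the regularized case, the formal KKT system of ([17], Sect. 6.2) asks for $p\in H^1_D$ with

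$$\begin{gathered}\partial_yI(y,u)\psi=0,\qquad \partial_y^2I(y,u)[p,\psi]+(y-y_d,\psi)=0\qquad\text{for all }\psi\in H^1_D,\\ \alpha u=p\quad\text{on }\Gamma_N.\end{gathered}\tag{2.3}$$

For a general state of finite energy, the integrals in (2.3) need not exist.

### 2.3. Outer variations and strict stability

Let $\tau(G)=W'(G)G^T$ be the Kirchhoff stress. We define the $C^1$ mapping

$$N(G)=(N_1,N_2,N_3)(G)=\Big(G,\ W(G)^{1/2},\ W(G)^{-1/2}\tau(G)\Big).$$

Both $W=N_2^2$ and $\tau=N_2N_3$ are quadratic in $N$, and $|N|^2\le CW$. Assumption 2.1(3) and polarization give $|N'(G)[LG]|\le C|L|W(G)^{1/2}$. Integrating along the segment from $G$ to $AG$ and using Gronwall's lemma, we obtain

$$W(AG)\le CW(G),\qquad |N(AG)-N(G)|\le C|A-Id|\,W(G)^{1/2}\qquad\text{if }|A-Id|\le\tfrac12.\tag{2.4}$$

The space $\mathcal T$ of *test fields* consists of all $\phi\in C^2_c(\mathbb R^3;\mathbb R^3)$ with $\phi=0$ on $\Gamma_D$. In the contact case, we also require $\phi_3=0$ on the plane $\{\xi_3=0\}$. For small $|t|$, the mapping $\Psi_t=id+t\phi$ is a diffeomorphism of $\mathbb R^3$ that fixes $\Gamma_D$. In the contact case it preserves the sign of the third coordinate. By (2.4), $z\mapsto\Psi_t\circ z$ is a bijection of $\mathcal Y$.

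Now fix $u\in U$ and $y\in\mathcal Y$, and write $F=\nabla y$. By (2.4) and dominated convergence, $t\mapsto I(\Psi_t\circ z,u)$ is of class $C^2$ near zero for each $z\in\mathcal A$. Its derivative at zero is

$$e(z)\phi=\int_\Omega\tau(\nabla z):\nabla\phi(z)\,dx+\gamma P'(z)[\phi\circ z]-\langle u,\phi\circ z\rangle .$$

If $y$ is a local minimizer, it thus satisfies Ball's equilibrium equation

$$e(y)\phi=0\quad\text{for all }\phi\in\mathcal T.\tag{2.5}$$

We measure the distance of $z\in\mathcal A$ from $y$ by

$$d(z)^2=\int_\Omega|N(\nabla z)-N(F)|^2+W(F)\min\{|z-y|^2,1\}\,dx .$$

This quantity is always finite. It bounds $\|\nabla(z-y)\|^2$ and $|E(z)^{1/2}-E(y)^{1/2}|^2$. For small $|t|$, (2.4) implies

$$d(\Psi_t^{-1}\circ z)\le d(z)+C_\phi|t|\,(E(z)+E(y))^{1/2}.\tag{2.6}$$

**Definition 2.4** (Strict stability)**.** The state $y$ is *strictly stable* for the load $u$ if there are $\kappa,\rho>0$ with

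$$I(z,u)\ge I(y,u)+\kappa\,d(z)^2\quad\text{for all }z\in\mathcal Y_\rho:=\{z\in\mathcal Y:\|z-y\|\le\rho\}.\tag{2.7}$$

This condition concerns the single load $u$. Nothing is required of the minimizers for neighboring loads.

## 3. Sensitivity of energy minimizers

### 3.1. Linearization at a state of finite energy

The linearized problem is posed in

$$V=\Big\{h\in H^1_D:\ \|h\|_V^2:=\int_\Omega|N'(F)\nabla h|^2+W(F)|h|^2\,dx<\infty\Big\}.$$

We have $\|h\|_{H^1}\le\|h\|_V$, and passing to a.e. convergent subsequences shows that $V$ is a Hilbert space. In the contact case, the *critical cone* is

$$K=\Big\{h\in V:\ h_3\ge0\text{ a.e. on }\Gamma_C\cap\{y_3=0\},\ \int_\Omega W'(F):\nabla h\,dx=\langle u,h\rangle\Big\}.$$

In the regularized case we put $K=V$. In both cases, $V_0$ is the closed linear span of $K$ in $V$.

Formal differentiation of $e(\cdot)\phi$ at $y$ gives

$$\begin{aligned}B(h,\phi)={}&\int_\Omega\tau'(F)[\nabla h]:\nabla\phi(y)+\tau(F):\nabla^2\phi(y)h\,dx\\&+\gamma P''(y)[h,\phi\circ y]+\gamma P'(y)[\nabla\phi(y)h]-\langle u,\nabla\phi(y)h\rangle .\end{aligned}$$

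Because $W$ and $\tau$ are quadratic in $N$, the integral in the definition of $K$ exists, and $B(\cdot,\phi)\in V^*$ for every $\phi\in\mathcal T$. We also set

$$q(\phi)=\int_\Omega W''(F)[\nabla\phi(y)F,\nabla\phi(y)F]\,dx+\gamma P''(y)[\phi\circ y,\phi\circ y].$$

We call $(z_n,t_n)$ a *tangent sequence with direction $h$* if

$$z_n\in\mathcal A,\qquad t_n\to0^+,\qquad d(z_n)\le Ct_n,\qquad h_n:=(z_n-y)/t_n\rightharpoonup h\ \text{ in }H^1.$$

The first three properties imply the fourth along a subsequence.

**Lemma 3.1.** *Let $(z_n,t_n)$ be a tangent sequence with direction $h$, and let $\phi\in\mathcal T$.*

1. *We have $h\in V$ and $\|h\|_V\le\liminf d(z_n)/t_n$.*
2. *If $z_n\in\mathcal Y$ and $I(z_n,u)-I(y,u)=o(t_n)$, then $h\in K$.*
3. *We have $(e(z_n)\phi-e(y)\phi)/t_n\to B(h,\phi)$.*
4. *If $e(y)\phi=0$, then for each $s\in\mathbb R$,*
$$I(\Psi_{st_n}\circ z_n,u)=I(z_n,u)+t_n^2\Big(sB(h,\phi)+\frac{s^2}2q(\phi)+o(1)\Big).\tag{3.1}$$

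*Proof.* We begin with an observation. Put $w_n=(h_n,\nabla h_n)$ and $w=(h,\nabla h)$. Let $f(x,\cdot)$ vanish at $0$ and be differentiable there, for a.e. $x$. Suppose that the functions $f_n=f(\cdot,t_nw_n)/t_n$ are measurable and bounded in $L^2$. Then

$$f_n\rightharpoonup f'(\cdot,0)w\quad\text{in }L^2(\Omega).\tag{3.2}$$

To see this, let $r_n=f_n-f'(\cdot,0)w_n$. For each $M$ we have $1_{\{|w_n|\le M\}}r_n\to0$ a.e., while $|\{|w_n|>M\}|\le CM^{-2}$. Hence $r_n\to0$ in measure. On each set $\{|f'(\cdot,0)|\le M\}$, the sequence $r_n$ is bounded in $L^2$, so it converges weakly to zero there. This identifies every weak cluster point of $f_n$ and proves (3.2).

(1) Apply (3.2) to

$$f(x,a,H)=\Big(N(F+H)-N(F),\ W(F)^{1/2}\frac a{\max\{1,|a|\}}\Big),$$

for which $\|f_n\|=d(z_n)/t_n$. This proves (1). It also shows that

$$D_n:=(N(\nabla z_n)-N(F))/t_n\rightharpoonup N'(F)\nabla h\quad\text{in }L^2(\Omega).$$

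(2) Only the contact case needs a proof. Since $W=N_2^2$,

$$\frac{E(z_n)-E(y)}{t_n}=\int_\Omega 2N_2(F)D_{n,2}+t_nD_{n,2}^2\,dx\to\int_\Omega W'(F):\nabla h\,dx .$$

This gives the equation in the definition of $K$. The sign condition holds for each $h_n$ and passes to the limit.

(3) The difference quotient of the volume integrand equals

$$\big(N_2(F)D_{n,3}+D_{n,2}N_3(F)+t_nD_{n,2}D_{n,3}\big):\nabla\phi(z_n)+N_3(F):W(F)^{1/2}\frac{\nabla\phi(z_n)-\nabla\phi(y)}{t_n}.$$

The term with the factor $t_n$ tends to zero in $L^1$. By dominated convergence, $|N(F)|\,|\nabla\phi(z_n)-\nabla\phi(y)|\to0$ in $L^2$. Thus the integral of the first two terms tends to $\int_\Omega\tau'(F)[\nabla h]:\nabla\phi(y)\,dx$. In the last term, (3.2) applies because $|\nabla\phi(z_n)-\nabla\phi(y)|\le C\min\{|z_n-y|,1\}$. On the boundary, $h_n\to h$ and $(\phi\circ z_n-\phi\circ y)/t_n\to\nabla\phi(y)h$ strongly in $L^3(\partial\Omega)$. This yields the remaining terms of $B$.

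(4) We use Taylor's formula for $t\mapsto I(\Psi_t\circ z_n,u)$. The first order term is given by (3). With $L_n=\nabla\phi(z_n)$, the volume integrand of the second derivative is

$$W''((Id+tL_n)\nabla z_n)[L_n\nabla z_n,L_n\nabla z_n].$$

By Assumption 2.1(3) and (2.4), it is bounded by $CW(\nabla z_n)$. This majorant converges in $L^1$, since $d(z_n)\to0$. By Vitali's theorem and continuity of $P''$, the second derivative tends to $q(\phi)$, uniformly for $|t|\le|s|t_n$. □

### 3.2. A residual estimate

The following estimate takes the place of the implicit function theorem.

**Proposition 3.2.** *Let $y$ be strictly stable. Let $t_n\to0^+$, let $\ell_n\to\ell$ in $(H^1)^*$, and let $z_n$ minimize $I(\cdot,u)-t_n\ell_n$ over $\mathcal Y_\rho$. Then a subsequence of $(z_n,t_n)$ is a tangent sequence. Its direction $h$ lies in $K$, and for every $\phi\in\mathcal T$,*

$$B(h,\phi)=\ell(\phi\circ y),\tag{3.3}$$

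$$\max\Big\{\|h-\phi\circ y\|_V,\ \limsup_{n\to\infty}\|\nabla(h_n-\phi\circ y)\|\Big\}\le\frac1\kappa\,\|B(\cdot,\phi)-\ell\|_{V_0^*}.\tag{3.4}$$

*Proof.* Comparison with $y$ gives

$$\kappa\,d(z_n)^2\le I(z_n,u)-I(y,u)\le t_n\ell_n(z_n-y)\le Ct_n\,d(z_n).$$

Hence $d(z_n)\le Ct_n$. We pass to a tangent subsequence, and $h\in K$ by Lemma 3.1(2). For large $n$ we have $\|z_n-y\|<\rho$, so outer variations of $z_n$ are admissible and

$$e(z_n)\phi=t_n\ell_n(\phi\circ z_n).$$

Since $\phi\circ z_n\to\phi\circ y$ in $H^1$, equation (3.3) follows from (2.5) and Lemma 3.1(3).

Now define $\tilde z_n=\Psi_{t_n}^{-1}\circ z_n$. By (2.6), $d(\tilde z_n)\le Ct_n$, so $\tilde z_n\in\mathcal Y_\rho$ for large $n$. Moreover,

$$(\tilde z_n-y)/t_n=h_n-\phi\circ\tilde z_n,\qquad \phi\circ\tilde z_n\to\phi\circ y\ \text{ in }H^1.\tag{3.5}$$

Thus $(\tilde z_n,t_n)$ is a tangent sequence with direction $g=h-\phi\circ y$. We apply (3.1) with $s=1$ to $\tilde z_n$ and to the constant sequence $y$. On subtracting, the term $q(\phi)$ cancels:

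$$I(z_n,u)-I(\Psi_{t_n}\circ y,u)=I(\tilde z_n,u)-I(y,u)+t_n^2\big(B(g,\phi)+o(1)\big).$$

By minimality of $z_n$, the left hand side is at most

$$t_n\ell_n(z_n-\Psi_{t_n}\circ y)=t_n^2\big(\ell(g)+o(1)\big).$$

Together with (2.7), this yields

$$\kappa\,d(\tilde z_n)^2\le I(\tilde z_n,u)-I(y,u)\le t_n^2\big(\ell(g)-B(g,\phi)+o(1)\big).$$

In particular, $g\in K$ by Lemma 3.1(2). Put $\delta=\limsup d(\tilde z_n)/t_n$. Then $\|g\|_V\le\delta$ by Lemma 3.1(1), and therefore

$$\kappa\delta^2\le\|B(\cdot,\phi)-\ell\|_{V_0^*}\,\delta .$$

In view of (3.5), both terms on the left of (3.4) are at most $\delta$. □

### 3.3. Differentiability with respect to the load

The next theorem needs injectivity of the linearized operator:

$$h\in V_0\ \text{ and }\ B(h,\phi)=0\ \text{ for all }\phi\in\mathcal T\quad\Longrightarrow\quad h=0.\tag{3.6}$$

The optimality conditions of Section 4 do not need it.

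**Theorem 3.3.** *Let $y$ be strictly stable and assume (3.6). For each $v\in U$ there is a unique $Sv\in V_0$ with $B(Sv,\phi)=\langle v,\phi\circ y\rangle$ for all $\phi\in\mathcal T$. The operator $S$ is linear and bounded, and*

$$\|z-y-Sv\|_{H^1}=o(\|v\|_U)\quad\text{as }v\to0,$$

*uniformly over all minimizers $z$ of $I(\cdot,u+v)$ in $\mathcal Y_\rho$. If $y$ is the only global minimizer for $u$, the same holds for all global minimizers for $u+v$.*

*Proof.* Existence follows from (3.3) with $\ell_n=\langle v,\cdot\rangle$. Uniqueness and linearity follow from (3.6). Taking $\phi=0$ in (3.4) gives $\kappa\|Sv\|_V\le\|\langle v,\cdot\rangle\|_{(H^1)^*}$.

Let $t_n\to0^+$ and $\|v_n\|_U=1$, and let $z_n$ be minimizers in $\mathcal Y_\rho$ for the loads $u+t_nv_n$. Along a subsequence, $v_n\rightharpoonup v$. By compactness of the trace, $\langle v_n,\cdot\rangle\to\langle v,\cdot\rangle$ in $(H^1)^*$, and hence $Sv_n\to Sv$. Proposition 3.2 applies, with $h=Sv$.

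By (3.6) and reflexivity, the functionals $B(\cdot,\phi)$ are dense in $V_0^*$. So the right hand side of (3.4) can be made arbitrarily small, and $h_n\to Sv$ strongly in $H^1$. As the sequences were arbitrary, the expansion follows. The last statement follows from Lemma 2.3. □

Strict stability can in turn be reduced to (3.6) and a nonlinear Gårding inequality.

**Proposition 3.4.** *Let $y$ be a local minimizer, and suppose that for some $c,C>0$,*

$$I(z,u)-I(y,u)\ge c\,d(z)^2-C\|z-y\|^2\quad\text{for all }z\in\mathcal Y.\tag{3.7}$$

*If $y$ is not strictly stable, then there is a tangent sequence in $\mathcal Y$ with direction $h\in K\setminus\{0\}$ such that $I(z_n,u)-I(y,u)=o(t_n^2)$ and $B(h,\phi)=0$ for all $\phi\in\mathcal T$. In particular, (3.6) and (3.7) together imply strict stability.*

*Proof.* There are $z_n\in\mathcal Y$ with $\|z_n-y\|\to0$ and $0\le I(z_n,u)-I(y,u)<d(z_n)^2/n$. Put $t_n=d(z_n)$. By (3.7), $t_n\le C\|z_n-y\|$ for large $n$. So a subsequence is tangent, and its direction is non-zero by Rellich's theorem. It lies in $K$ by Lemma 3.1(2).

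Local minimality and (3.1) give $sB(h,\phi)+s^2q(\phi)/2\ge0$ for all $s\in\mathbb R$. Hence $B(h,\phi)=0$. □

## 4. Optimality conditions

A small change of the load may make a distant deformation energetically preferable. To account for this, we define for a feasible pair $(y,u)$ of (2.2)

$$\mathcal Z=\overline{\operatorname{conv}}\,\big\{(z-y)|_{\Gamma_N}:\ z\ne y\text{ is a global minimizer of }I(\cdot,u)\big\}\subset U .$$

This set is bounded, closed and convex. It is empty if $y$ is the only global minimizer. The condition $0\notin\mathcal Z$ means that some boundary force does uniformly more work on $y$ than on its competitors.

**Theorem 4.1.** *Let $(y,u)$ be locally optimal for (2.2), in the contact case or in the regularized case. Suppose that $y$ is strictly stable and that $0\notin\mathcal Z$. Then there are $p\in V_0$, $\mu\ge0$ and $\zeta\in\mathcal Z$ such that*

$$\begin{aligned}e(y)\phi&=0&&\text{for all }\phi\in\mathcal T,\\ B(p,\phi)+(y-y_d,\phi\circ y)&=0&&\text{for all }\phi\in\mathcal T,\\ \alpha u-p+\mu\zeta&=0&&\text{on }\Gamma_N,\end{aligned}\tag{4.1}$$

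*and $\|p\|_V\le\|y-y_d\|/\kappa$. If $y$ is the only global minimizer for $u$, the term $\mu\zeta$ is absent.*

*Proof.* The first equation is (2.5). Let $v\in U$ satisfy

$$\langle v,\zeta\rangle<0\quad\text{for all }\zeta\in\mathcal Z.\tag{4.2}$$

Choose $t_n\to0^+$ and global minimizers $z_n$ for $u+t_nv$. By Lemma 2.3 and (4.2), their only weak cluster point is $y$. For large $n$ they therefore lie in $\mathcal Y_\rho$, and Proposition 3.2 applies with $\ell_n=\langle v,\cdot\rangle$.

The pairs $(z_n,u+t_nv)$ are feasible and converge to $(y,u)$ in $H^1\times U$. Local optimality gives

$$(y-y_d,h)+\alpha\langle u,v\rangle\ge0 .$$

We eliminate the unknown direction $h$ by (3.4). With $M=\|y-y_d\|/\kappa$, we obtain for all $\phi\in\mathcal T$

$$(y-y_d,\phi\circ y)+\alpha\langle u,v\rangle+M\,\|B(\cdot,\phi)-\langle v,\cdot\rangle\|_{V_0^*}\ge0.\tag{4.3}$$

Equip the space of all linear functionals on $\mathcal T\times U$ with the topology of pointwise convergence. This space is locally convex, and its continuous linear functionals are the evaluations. Let $\mathcal P$ consist of the functionals

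$$(\phi,v)\mapsto(y-y_d,\phi\circ y)+B(p,\phi)+\langle\alpha u-p,v\rangle,\qquad p\in V_0,\ \|p\|_V\le M,$$

and identify $\zeta\in\mathcal Z$ with $(\phi,v)\mapsto\langle\zeta,v\rangle$. Both $\mathcal P$ and $\mathcal Z$ are continuous affine images of weakly compact convex sets. Hence $\operatorname{conv}(\mathcal P\cup\mathcal Z)$ is compact.

Suppose that this convex hull does not contain zero. By the separation theorem, all its elements are then negative at some $(\phi,v)$. This $v$ satisfies (4.2). But the left hand side of (4.3) is the maximum over $\mathcal P$ of the values at $(\phi,v)$, so it is negative, a contradiction.

Thus a convex combination of an element of $\mathcal P$ and an element of $\mathcal Z$ vanishes. The weight of the former is positive because $0\notin\mathcal Z$. Dividing by this weight gives (4.1). If $\mathcal Z$ is empty, the argument gives $0\in\mathcal P$. □

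The global minimizers form a bounded subset of $H^1$, so $\zeta$ is the trace of an $H^1$ function. By (4.1), the same is true of the optimal control.

Algorithms work with local minimizers or with equilibria. For these feasible sets, no additional multiplier appears.

**Corollary 4.2.** *Replace the constraint in (2.2) by the requirement that $y$ is a local minimizer, or by (2.5). If $(y,u)$ is locally optimal for the resulting problem and $y$ is strictly stable, then (4.1) holds without the term $\mu\zeta$.*

*Proof.* For every $v\in U$, the minimizers of $I(\cdot,u+t_nv)$ in $\mathcal Y_\rho$ converge to $y$ in $H^1$. For large $n$ they are local minimizers, and hence feasible. So (4.3) holds for all $v$, and $0\in\mathcal P$ follows as before. □

## 5. Strict stability in particular situations

In this section, we assume that Lipschitz functions vanishing near $\overline{\Gamma_D}$ are dense in $H^1_D$. This is a mild condition on the relative boundary of $\Gamma_D$.

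### 5.1. Bi-Lipschitz states

Let $y:\overline\Omega\to y(\overline\Omega)$ be bi-Lipschitz. Then $F$ takes its values in a compact subset of $\mathbb M^3_+$, and $V=H^1_D$ with an equivalent norm. We write

$$\partial_yI(y,u)h=\int_\Omega W'(F):\nabla h\,dx+\gamma P'(y)h-\langle u,h\rangle,$$

$$Q_0(h,\psi)=\int_\Omega W''(F)[\nabla h,\nabla\psi]\,dx,\qquad Q=\partial_y^2I(y,u)=Q_0+\gamma P''(y),$$

$$W(G|F)=W(G)-W(F)-W'(F):(G-F),\qquad \Delta(z)=\int_\Omega W(\nabla z|F)\,dx .$$

In the regularized case, let $X=H^1_D$. In the contact case, let $X$ be the closure in $H^1$ of the Lipschitz functions $\psi$ that vanish near $\overline{\Gamma_D}$ and satisfy $\psi_3=0$ near $\{x\in\overline\Omega:y_3(x)=0\}$.

**Proposition 5.1.** *Let $y$ be a bi-Lipschitz local minimizer.*

1. *There is $\lambda\in L^\infty(\Gamma_C)$ with $\lambda\ge0$, $\lambda y_3=0$ and $\partial_yI(y,u)h=\int_{\Gamma_C}\lambda h_3\,ds$ for all $h\in H^1_D$. In the regularized case, $\lambda=0$.*
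2. *Each $h\in V_0$ satisfies $\lambda h_3=0$ and $B(h,\phi)=Q(h,\phi\circ y)$ for all $\phi\in\mathcal T$. The closure of $\{\phi\circ y:\phi\in\mathcal T\}$ in $H^1$ contains $X$.*
3. *The state $y$ is strictly stable if and only if, for some $\kappa,\rho>0$,*
$$I(z,u)\ge I(y,u)+\kappa\|\nabla(z-y)\|^2\quad\text{for all }z\in\mathcal Y_\rho.\tag{5.1}$$

*Proof.* (1) Lipschitz variations $y+t\psi$ that respect the boundary constraints are admissible for small $t$. So the functional $\psi\mapsto\int_\Omega W'(F):\nabla\psi\,dx$, which is bounded on $W^{1,1}$, vanishes on $W^{1,1}_0$. Since the trace maps $W^{1,1}$ onto $L^1(\partial\Omega)$, this functional is represented by a traction $W'(F)\nu\in L^\infty(\partial\Omega)$.

Variations supported near points of $\Gamma_N$ and $\Gamma_C$ now give the claim. For the third component on $\Gamma_C$ in the contact case, we use $\psi_3=\chi$ and $\psi_3=\pm\chi y_3$ with cut-off functions $\chi\ge0$.

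(2) By (1), $\lambda h_3=0$ holds on $K$ and hence on $V_0$. The product rule gives

$$B(h,\phi)=Q(h,\phi\circ y)+\partial_yI(y,u)[\nabla\phi(y)h].\tag{5.2}$$

Where $\lambda>0$, we have $y_3=0$ and thus $(\nabla\phi(y)h)_3=\partial_3\phi_3(y)h_3=0$. So the last term vanishes.

Let $\psi$ be a Lipschitz function with the vanishing properties that define $X$. We extend $\psi\circ y^{-1}$ to a compactly supported Lipschitz field on $\mathbb R^3$. After multiplication by cut-off functions, the extension vanishes near $\overline{\Gamma_D}$ and, in the contact case, its third component vanishes near $\{\xi_3=0\}$. Its mollifications $\phi_j$ lie in $\mathcal T$. Since $y$ is bi-Lipschitz, $\phi_j\circ y\to\psi$ in $H^1$.

(3) For $G$ near $F$, both $|N(G)-N(F)|^2$ and $|W(G|F)|$ are at most $C|G-F|^2$. For all other $G$, we use $|N(G)|^2\le CW(G)$. In either case,

$$|N(G)-N(F)|^2\le CW(G|F)+C'|G-F|^2 .$$

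With Poincaré's inequality, this yields

$$d(z)^2\le C\Delta(z)+C'\|\nabla(z-y)\|^2\quad\text{for all }z\in\mathcal A.\tag{5.3}$$

For $z\in\mathcal Y$, part (1) and convexity of $P$ give

$$I(z,u)-I(y,u)\ge\Delta(z)+\gamma\big(P(z)-P(y)-P'(y)(z-y)\big)\ge\Delta(z).\tag{5.4}$$

Hence (5.1) implies (2.7). The converse is clear. □

In the contact case, the adjoint state at a bi-Lipschitz state therefore satisfies

$$Q(p,\psi)+(y-y_d,\psi)=0\ \text{ for all }\psi\in X,\qquad \lambda p_3=0\ \text{ on }\Gamma_C .$$

In the regularized case, we recover the system of [17].

**Corollary 5.2.** *In the regularized case, let $(y,u)$ be locally optimal for (2.2). Suppose that $y$ is bi-Lipschitz, is the only global minimizer for $u$, and satisfies (5.1). Then (2.3) holds with a unique $p\in H^1_D$, and the conclusion of Theorem 3.3 holds.*

*Proof.* Inserting $y+t\psi$ with Lipschitz $\psi$ in (5.1) and using density shows that $Q$ is coercive on $H^1_D$. This gives (3.6) and uniqueness of $p$. The rest follows from Theorem 4.1 and Proposition 5.1. □

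**Remark 5.3.** Condition (5.1) is necessary for Lipschitz sensitivity. Suppose that, for small $\ell\in(H^1)^*$, the global minimizers $z_\ell$ of $I(\cdot,u)-\ell$ satisfy $\|z_\ell-y\|_{H^1}\le L\|\ell\|_{(H^1)^*}$. Comparing $z\in\mathcal Y$ with $z_\ell$ gives

$$I(z,u)-I(y,u)\ge\ell(z-y)-L\|\ell\|_{(H^1)^*}^2 .$$

Optimizing over small $\ell$ and using coercivity yields (5.1).

### 5.2. Small strains and large rotations

We use the rigidity theorem of Friesecke, James and Müller ([9], Thm. 3.1). For each bounded Lipschitz domain $\mathcal O$ there is a constant $C_{\mathcal O}$ such that every $\psi\in H^1(\mathcal O;\mathbb R^3)$ admits a rotation $R$ with

$$\|\nabla\psi-R\|_{L^2(\mathcal O)}\le C_{\mathcal O}\|\operatorname{dist}(\nabla\psi,SO(3))\|_{L^2(\mathcal O)}.\tag{5.5}$$

Choose $\chi\in C_c^\infty(\mathcal O;[0,1])$ with $\int\chi\ge|\mathcal O|/2$. The identity $(R-Id)\int\chi=\int\chi(R-\nabla\psi)-\int(\psi-id)\otimes\nabla\chi$ then gives

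$$\|\nabla\psi-Id\|_{L^2(\mathcal O)}\le3C_{\mathcal O}\|\operatorname{dist}(\nabla\psi,SO(3))\|_{L^2(\mathcal O)}+C'_{\mathcal O}\|\psi-id\|_{L^2(\mathcal O)}.\tag{5.6}$$

The constant $C_{\mathcal O}$ is invariant under dilations. The threshold in the next theorem therefore does not deteriorate for slender bodies composed of many well-shaped cells.

**Theorem 5.4.** *Let $W$ be frame indifferent, with $W(G)\ge W(Id)+c_0\operatorname{dist}^2(G,SO(3))$ for some $c_0>0$. For each $C_*$ there is $\delta>0$, depending only on $W$ and $C_*$, with the following property.*

*Let $y$ be a bi-Lipschitz local minimizer with $\operatorname{dist}(\nabla y,SO(3))\le\delta$ a.e. Let $y(\Omega)$ be, up to a null set, a finite disjoint union of Lipschitz domains $\mathcal O_i$ with $C_{\mathcal O_i}\le C_*$. If $Q(h,h)>0$ for all $h\in K\setminus\{0\}$, then $y$ is strictly stable.*

*Proof.* *Step 1: Gårding inequality.* We have $|\tau(F)|\le C\delta$ and $W(F)-W(Id)\le C\delta^2$. We claim that, for small $\delta$,

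$$W(TF|F)\ge c_1|T-Id|^2\quad\text{for all symmetric positive definite }T .$$

Indeed, $W''(R)[LR,LR]\ge2c_0|L|^2$ for rotations $R$ and symmetric $L$. By continuity of $W''$, the claim holds for $|T-Id|\le\delta_0$, with some $\delta_0>0$ depending only on $W$. For $|T-Id|\ge\delta_0$ and small $\delta$, it follows from $\operatorname{dist}(TF,SO(3))\ge|T-Id|/2$.

For $A\in\mathbb M^3_+$, put $T=(A^TA)^{1/2}$. Then $|T-\operatorname{sym}A|\le C|A-Id|^2$. By frame indifference, $\tau(F)$ is symmetric and

$$W(AF|F)=W(TF|F)+\tau(F):(T-\operatorname{sym}A)\ge c_1\operatorname{dist}^2(A,SO(3))-C\delta|A-Id|^2 .$$

For $z\in\mathcal A$, we apply this to the gradient of $\psi=z\circ y^{-1}$, change variables, and use (5.6) on each $\mathcal O_i$. If $\delta$ is small in terms of $W$ and $C_*$, the negative term is absorbed, and $\Delta(z)\ge c\|\nabla(z-y)\|^2-C\|z-y\|^2$. By (5.3),

$$\Delta(z)\ge c\,d(z)^2-C\|z-y\|^2\quad\text{for all }z\in\mathcal A.\tag{5.7}$$

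*Step 2: Lower semicontinuity.* We show that every tangent sequence satisfies

$$\liminf_{n\to\infty}\Delta(z_n)/t_n^2\ge\tfrac12Q_0(h,h).\tag{5.8}$$

Up to a constant, $\Delta$ is the total energy of the problem without obstacle and with the dead load $W'(F)\nu$ on $\Gamma_N\cup\Gamma_C$. Its first variation at $y$ vanishes. So (3.1) and (5.2) apply to it, for all $\phi\in C_c^2$ that vanish on $\Gamma_D$. With $\tilde z_n=\Psi_{t_n}^{-1}\circ z_n$ and $g=h-\phi\circ y$, we get

$$\Delta(z_n)=\Delta(\tilde z_n)+t_n^2\Big(Q_0(g,\phi\circ y)+\tfrac12Q_0(\phi\circ y,\phi\circ y)+o(1)\Big).$$

By (5.7), $\Delta(\tilde z_n)\ge-Ct_n^2(\|g\|^2+o(1))$. Letting $\phi\circ y\to h$ in $H^1$ proves (5.8).

*Step 3.* By (5.4) and (5.7), inequality (3.7) holds. If $y$ is not strictly stable, take the sequence from Proposition 3.4. Then (5.4) and (5.8) give $Q(h,h)\le0$ for some $h\in K\setminus\{0\}$, a contradiction. □

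Under the same assumptions we obtain, for the energy at a fixed load, the rate $\gamma^{-1/2}$ observed numerically in ([17], Sect. 7). The estimates there predicted $\gamma^{-1/4}$.

**Corollary 5.5.** *In the contact case, let $y$ be the only global minimizer for $u$, and let all assumptions of Theorem 5.4 hold. Let $m_\gamma$ be the minimal energy of the regularized problem with load $u$ and parameter $\gamma$. Then $0\le I(y,u)-m_\gamma\le C\gamma^{-1/2}$ for large $\gamma$.*

*Proof.* Let $z$ be a regularized minimizer and put $t=\|z-y\|$. By Theorem 2.2 and uniqueness of $y$, we have $t\to0$ as $\gamma\to\infty$. Proposition 5.1(1) and Young's inequality give

$$0\ge m_\gamma-I(y,u)\ge\Delta(z)+\int_{\Gamma_C}\lambda[z_3]_+\,ds+\frac\gamma2P(z)-C\gamma^{-1/2}.$$

By (5.7), it suffices to show that $t^2\le C\gamma^{-1/2}$. Otherwise $\gamma^{-1/2}=o(t^2)$ along a sequence. Then (5.7) yields $d(z)\le Ct$, $\int\lambda[z_3]_+\le Ct^2$ and $P(z)=o(t^6)$. So a subsequence is tangent with a direction $h\in K$, and $\|h\|=1$. Since $\Delta(z)\le o(t^2)$, (5.8) gives $Q_0(h,h)\le0$, a contradiction. □

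### 5.3. A singular strictly stable state

Strict stability is compatible with the square root singularity of mixed problems. Let $\chi\ge\max\{1,r/4\}$ be a smooth convex function of $r\ge0$ that equals $1$ on $[0,2]$ and $r/4$ on $[6,\infty[$. Let $b\ge0$ be smooth and convex on $]0,\infty[$, with $b'(r)=-2/r$ for $r\le3/2$ and $b(r)=0$ for $r\ge2$. We define

$$W(G)=|G|^2\,\chi\!\left(\frac{(|\operatorname{Cof}G|^2+(\det G)^2)^{1/2}}{|G|}\right)^2+b(\det G).$$

The function $(s,t)\mapsto s\chi(t/s)$ is convex, homogeneous of degree one, nondecreasing in both variables and at least $\max\{s,t/4\}$. Moreover, $rb'(r)$ and $r^2b''(r)$ are bounded. So Assumption 2.1 holds. The material is frame indifferent and isotropic, and it is stress-free at $Id$.

Let $\Omega=\,]-1,1[\,\times\,]0,1[^2$ and $\Gamma_D=\,]0,1[\,\times\{0\}\times\,]0,1[$. Let $\Gamma_N=\partial\Omega\setminus\overline{\Gamma_D}$ and $\Gamma_C=\emptyset$.

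**Proposition 5.6.** *For this body, the deformation*

$$y(x)=\big(x_1,\ 2x_2+\operatorname{Im}\sqrt{x_1+ix_2},\ x_3\big)$$

*is the only global minimizer for the bounded load $u=2(\nabla y)\nu$. It is strictly stable, and $\nabla y\notin L^4(\Omega)$.*

*Proof.* The function $\operatorname{Im}\sqrt{x_1+ix_2}$ is harmonic and vanishes on $\Gamma_D$. Its $x_2$-derivative is non-negative, and it vanishes on the free half of the face $\{x_2=0\}$. So $u$ is bounded, and $|F|^2$ is comparable to $(x_1^2+x_2^2)^{-1/2}$.

A direct computation gives $\det F\ge2$ and $|\operatorname{Cof}F|^2+(\det F)^2\le3|F|^2$. Thus the non-negative function $D(G)=W(G)-|G|^2$ vanishes at $G=F$. By Green's formula,

$$I(z,u)-I(y,u)=\int_\Omega|\nabla z-F|^2+D(\nabla z)\,dx\quad\text{for all }z\in\mathcal A .$$

It remains to bound $d(z)^2$ by the right hand side. For $|L|=1$, the function $t\mapsto D((Id+tL)G)$ is non-negative on $[-\frac12,\frac12]$, and its second derivative is bounded by $CW(G)$. Taylor's formula at $t=\pm\frac12(D(G)/W(G))^{1/2}$ gives

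$$|\tau(G)-2GG^T|\le C\,(W(G)D(G))^{1/2}.$$

Hence $N(G)$ differs by at most $CD(G)^{1/2}$ from the globally Lipschitz mapping $G\mapsto(G,|G|,2GG^T/|G|)$. This bounds the first term of $d(z)^2$. The second term is at most $C\|W(F)\|_{L^{3/2}}\|\nabla(z-y)\|^2$ by Sobolev's inequality, and $W(F)\in L^{3/2}(\Omega)$. □

## 6. Failure of the formal KKT conditions

We now show that smoothness of the optimal state cannot replace the uniqueness and growth assumptions of Corollary 5.2. Fix $a_1,a_2,a_3>0$. Let $W_0$ be the energy (2.1) with $a_4=2a_1+4a_2+2a_3$, normalized by $W_0(Id)=0$. The parameters used in [17] are of this form.

With $\omega(s)=s^2-1-2\log s\ge(s-1)^2$, the value $W_0(G)$ is a positive combination of the values of $\omega$ at the singular values of $G$, at those of $\operatorname{Cof}G$, and at $\det G$. Hence $W_0\ge a_1\operatorname{dist}^2(\cdot,SO(3))$. We consider

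$$\Omega=\{\varepsilon<|x|<1\},\qquad\Gamma_D=\{|x|=\varepsilon\},\qquad\Gamma_N=\{|x|=1\},\qquad\Gamma_C=\emptyset,$$

and the Mooney–Rivlin energy $W=W_0-\beta\log\det+\text{const}$. The reference configuration then carries a hydrostatic prestress of size $\beta$.

**Theorem 6.1.** *For each sufficiently small $\varepsilon$ there are $\beta\in\,]0,C\varepsilon^3]$, $g\in C^\infty(\overline\Omega;\mathbb R^3)$ and $\alpha_0>0$ with the following property. For $0<\alpha\le\alpha_0$ and $y_d=id-\alpha g$, the pair $(y,u)=(id,-\beta\nu)$ is the unique global solution of (2.2), and the system*

$$Q(p,\psi)+\theta\,(y-y_d,\psi)=0\ \text{ for all }\psi\in H^1_D,\qquad\theta\alpha u=p\ \text{ on }\Gamma_N\tag{6.1}$$

*has only the trivial solution $(\theta,p)\in\mathbb R\times H^1_D$. In particular, (2.3) fails.*

*Proof.* For $z\in\mathcal A$ we write $h=z-id$, and we extend $h$ by zero to the unit ball $\mathbb B$. In Step 1, all constants are independent of $\varepsilon$.

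*Step 1: The critical pressure.* For $u=-\beta\nu$, the divergence theorem gives

$$I(z,u)-I(id,u)=\Delta_\beta(z):=E_0(z)+\beta E_1(z),$$

$$E_0(z)=\int_\Omega W_0(\nabla z)\,dx,\qquad E_1(z)=\int_\Omega\operatorname{div}h-\log\det\nabla z\,dx .$$

From $\log\det G\le(|G|^2-3)/2$ we obtain

$$E_1(z)\ge-\tfrac12\|\nabla h\|^2,\qquad W''(Id)[H,H]\ge2a_1|\operatorname{sym}H|^2-\beta|H|^2.\tag{6.2}$$

By (5.5) on $\mathbb B$, and since $\nabla z=Id$ on the core, $\|\nabla h\|^2\le C\varepsilon^{-3}E_0(z)$. So $\Delta_\beta\ge0$ on $\mathcal A$ for small $\beta>0$.

Now let $z$ rotate each sphere $\{|x|=r\}$ about the third axis by an angle $\vartheta(r/\varepsilon)$. Here $\vartheta$ is smooth, $\vartheta(1)=0$, and $\vartheta=\pi$ on $[2,\infty[$. Then $\det\nabla z=1$ and $|\nabla z|\le C$. Hence $E_0(z)\le C\varepsilon^3$ and $E_1(z)\le-4|\mathbb B|+C\varepsilon^3$.

There is thus a largest $\beta$ for which $\Delta_\beta\ge0$ on $\mathcal A$, and it satisfies $0<\beta\le C\varepsilon^3$. We fix this value. Then $(id,u)$ is feasible. For small $\varepsilon$, (5.6) on $\mathbb B$ and (6.2) give

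$$\Delta_\beta(z)\ge c\|\nabla h\|^2-C\|h\|^2 .$$

By (5.3), the Gårding inequality (3.7) holds. The constant coefficient form $Q$ is strongly elliptic and satisfies a linear Gårding inequality on $H^1_D$. So the Fredholm alternative applies to $Q$, and the elements of its kernel are smooth on $\overline\Omega$ ([13], Chap. 4).

*Step 2: Either $Q$ has a kernel, or there is a second global minimizer.* Suppose that neither is the case. By Propositions 3.4 and 5.1, $id$ is strictly stable. By Theorem 2.2, $\Delta_\beta$ has a positive infimum on $\{\|h\|\ge\rho\}$. Together with coercivity, this gives $\Delta_\beta(z)\ge c\|\nabla h\|^2$ on all of $\mathcal A$. By (6.2), $\Delta_{\beta+2c}\ge0$, which contradicts the maximality of $\beta$.

*Step 3: A hidden inequality constraint.* For a feasible pair $(z,u+v)$, put

$$\mathcal R=d(z)^2+\|v\|_U\|h\|_U .$$

We construct a linear functional with smooth coefficients,

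$$\Lambda(h,v)=\int_\Omega\Sigma:\nabla h+\sigma\cdot h\,dx-\langle v,\zeta\rangle,$$

and a pair $(w,v_0)\in H^1_D\times U$ such that

$$\Lambda(h,v)\ge-C\mathcal R\quad\text{for all feasible }(id+h,u+v),\tag{6.3}$$

$$Q(w,\cdot)=\langle v_0,\cdot\rangle\ \text{ on }H^1_D,\qquad\Lambda(w,v_0)\ne0.\tag{6.4}$$

We need a Taylor estimate. Let $f(\xi,G)$ be smooth, zero for large $|\xi|$, and bounded in modulus by $CW(G)$. Then $\mathcal F(z)=\int_\Omega f(z,\nabla z)\,dx$ satisfies

$$|\mathcal F(z)-\mathcal F(id)-\mathcal F'(id)h|\le C\,d(z)^2\quad\text{for all }z\in\mathcal A.\tag{6.5}$$

Where $|\nabla h|\le1/2$, this is Taylor's formula. Elsewhere, each term of the integrand is at most $C(|N(\nabla z)-N(Id)|^2+|h|^2)$.

*Case A: $Q$ has trivial kernel.* Let $z_1\ne id$ be a global minimizer. Its trace on $\Gamma_N$ differs from $id$. Otherwise $\nabla z_1$ has mean $Id$ on $\mathbb B$, so that $\|\nabla z_1-Id\|^2\le CE_0(z_1)$ by (5.5), with $C$ independent of $\varepsilon$. Then $\Delta_\beta(z_1)>0$ by (6.2), which is impossible.

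By isotropy and frame indifference, $z_R(x)=R^Tz_1(Rx)$ is a global minimizer for every rotation $R$. For feasible $(z,u+v)$, we add the inequalities $I(z,u+v)\le I(z_R,u+v)$ and $I(z_R,u)\le I(z,u)$. This gives

$$\langle v,z_R-id\rangle\le\langle v,h\rangle\le\mathcal R .$$

Let $\zeta$ be the average of $(z_R-id)|_{\Gamma_N}$ with respect to a smooth probability density on $SO(3)$. Since $SO(3)$ acts transitively on $\Gamma_N$, the field $\zeta$ is smooth. It is non-zero if the density is concentrated near $Id$. Then $\Lambda(h,v)=-\langle v,\zeta\rangle$ satisfies (6.3). For (6.4), we take $v_0=\zeta$ and obtain $w$ from the Fredholm alternative.

*Case B: $Q(h_0,\cdot)=0$ for some $h_0\in H^1_D$ with $\|\nabla h_0\|=1$.* Extend $h_0$ to $\phi_0\in C_c^\infty(\mathbb R^3;\mathbb R^3)$. At every feasible state, the second outer variation

$$\mathcal F(z)=\int_\Omega W''(\nabla z)[\nabla\phi_0(z)\nabla z,\nabla\phi_0(z)\nabla z]\,dx$$

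is non-negative, and $\mathcal F(id)=Q(h_0,h_0)=0$. By (6.5), $\Lambda(h,v)=\mathcal F'(id)h$ satisfies (6.3).

Let $w(x)=x-\varepsilon^3x/|x|^3$. This field vanishes on $\Gamma_D$, is harmonic and has constant divergence. Since $W''(Id)$ is isotropic, $w$ solves the equation in (6.4) with $v_0=W''(Id)[\nabla w]\nu$. Moreover,

$$\mathcal F'(id)w=\int_\Omega W'''(Id)[\nabla h_0,\nabla h_0,\nabla w]\,dx+2Q(h_0,(\nabla\phi_0)w),$$

and the last term is zero.

By (6.2) and Korn's inequality on $\mathbb B$, there is a skew matrix $A$ with $\|\nabla h_0-A\|_{L^2(\mathbb B)}\le C\beta^{1/2}$, where $C$ is independent of $\varepsilon$. Also, $\nabla w$ is uniformly bounded and $\|\nabla w-Id\|_{L^1}\to0$ as $\varepsilon\to0$. Hence

$$\mathcal F'(id)w=|\mathbb B|\,W_0'''(Id)[A,A,Id]+o(1),\qquad|\mathbb B||A|^2=1+o(1).$$

Write $W_0'(r\,Id)=k(r)Id$, so that $k(1)=0$ and $k'(1)\ge2a_1$. Differentiating the constant function $t\mapsto W_0(re^{tA})$ twice gives $W_0''(r\,Id)[A,A]=k(r)|A|^2/r$. Thus $\mathcal F'(id)w=k'(1)+o(1)$, and (6.4) holds for small $\varepsilon$.

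*Step 4: The target.* By strong ellipticity, the value and the conormal derivative of a smooth field can both be prescribed on $\Gamma_N$. Choose $\phi\in C_c^\infty(\mathbb R^3;\mathbb R^3)$, vanishing near $\Gamma_D$, with

$$\phi=u+\zeta,\qquad W''(Id)[\nabla\phi]\nu=\Sigma\nu\qquad\text{on }\Gamma_N .$$

Put $g=\sigma-\operatorname{div}(\Sigma-W''(Id)[\nabla\phi])$. Integration by parts gives, for all $(h,v)\in H^1_D\times U$,

$$(g,h)+\langle u,v\rangle=\Lambda(h,v)-Q(h,\phi)+\langle v,\phi\rangle.\tag{6.6}$$

Let $(z,u+v)$ be feasible. Its equilibrium equation reads $e(z)\phi=\langle v,\phi\circ z\rangle$. By (6.5), Taylor's formula on $\Gamma_N$ and (5.2), it implies $|Q(h,\phi)-\langle v,\phi\rangle|\le C\mathcal R$. With (6.3) and (6.6), we obtain for $y_d=id-\alpha g$

$$J(z,u+v)-J(id,u)\ge\frac12\|h\|^2+\frac\alpha2\|v\|_U^2-C\alpha\mathcal R,\tag{6.7}$$

where $C$ does not depend on $\alpha$.

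Minimality of $z$ and (3.7) give

$$c\,d(z)^2\le\|v\|_U\|h\|_U+C\|h\|^2,$$

and in particular $d(z)\le C(\|v\|_U+\|h\|)$. By compactness of the trace, $\|h\|_U\le\eta\,d(z)+C_\eta\|h\|$ for every $\eta>0$. It follows that for every $\eta>0$ there is $C_\eta$ with

$$\mathcal R\le\eta\|v\|_U^2+C_\eta\|h\|^2 .$$

We choose first $\eta$ and then $\alpha_0$ small. For $\alpha\le\alpha_0$, the right hand side of (6.7) is then at least $\frac14\|h\|^2+\frac\alpha4\|v\|_U^2$. So $(id,u)$ is the unique global solution.

Finally, let $(\theta,p)$ solve (6.1). Testing with $w$ and using (6.4) and (6.6), we find

$$0=Q(p,w)+\theta\alpha(g,w)=\theta\alpha\big(\langle u,v_0\rangle+(g,w)\big)=\theta\alpha\,\Lambda(w,v_0).$$

Hence $\theta=0$. Then $p\in H^1_0$, and (6.2) gives $0=Q(p,p)\ge(a_1-\beta)\|\nabla p\|^2$. So $p=0$. □

The proof does not decide which of the two cases occurs. In both, the optimal load lies at the limit of global stability, a constraint that the equilibrium equation does not see.

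## 7. Conclusion and outlook

At a strictly stable optimal state whose competitors can be separated by a boundary force, an adjoint state exists without any regularity theory. For a bi-Lipschitz state that is the only global minimizer and satisfies (5.1), this justifies the KKT system used in computations for the regularized problem. Without uniqueness and stability, that system can miss the optimal solution.

Three limitations remain. First, strict stability is a hypothesis. We have verified it at a Dirichlet–Neumann singularity only for the body in Section 5.3, and not for a Mooney–Rivlin body with a general clamped edge. For integrands with bounded Hessian, Gårding inequalities force interior second derivatives [4], so singularities that move with the load will probably require a weaker notion of stability. Second, sign conditions for the adjoint state on the biactive contact set are still missing. Third, Case B in Section 6 suggests that buckling modes contribute a multiplier involving third derivatives of the energy. Whether such a rule holds for nonsmooth states is open.

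## References

[1] J.M. Ball, Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* **63** (1977) 337–403.

[2] J.M. Ball, Some open problems in elasticity, in *Geometry, Mechanics, and Dynamics*. Springer (2002) 3–59.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer (2000).

[4] J. Campos Cordero and J. Kristensen, Gårding inequalities, uniqueness and full regularity for small data. Preprint arXiv:2612.29790 (2026).

[5] P.G. Ciarlet, *Mathematical Elasticity, Vol. I: Three-Dimensional Elasticity*. North-Holland (1988).

[6] P.G. Ciarlet and J. Nečas, Unilateral problems in nonlinear, three-dimensional elasticity. *Arch. Ration. Mech. Anal.* **87** (1985) 319–338.

[7] G. Dal Maso, M. Negri and D. Percivale, Linearized elasticity as Γ-limit of finite elasticity. *Set-Valued Anal.* **10** (2002) 165–183.

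[8] G. Francfort and A. Mielke, Existence results for a class of rate-independent material models with nonconvex elastic energies. *J. Reine Angew. Math.* **595** (2006) 55–91.

[9] G. Friesecke, R.D. James and S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* **55** (2002) 1461–1506.

[10] Y. Grabovsky and T. Mengesha, Sufficient conditions for strong local minima: the case of $C^1$ extremals. *Trans. Amer. Math. Soc.* **361** (2009) 1495–1541.

[11] A. Günnel and R. Herzog, Optimal control problems in finite-strain elasticity by inner pressure and fiber tension. *Front. Appl. Math. Stat.* **2** (2016) 4.

[12] L. Lubkoll, A. Schiela and M. Weiser, An optimal control problem in polyconvex hyperelasticity. *SIAM J. Control Optim.* **52** (2014) 1403–1422.

[13] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press (2000).

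[14] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[15] J.A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* **66** (1999) 3–21.

[16] R. Paroni and G. Tomassetti, A variational justification of linear elasticity with residual stress. *J. Elasticity* **97** (2009) 189–206.

[17] A. Schiela and M. Stöcklein, Optimal control of static contact in finite strain elasticity. *ESAIM: COCV* **26** (2020) 95.

[18] D. Spector and S.J. Spector, Uniqueness of equilibrium with sufficiently small strains in finite elasticity. *Arch. Ration. Mech. Anal.* **233** (2019) 409–449.

[19] J.J. Ye and D. Zhu, New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* **20** (2010) 1885–1905.

[20] K. Zhang, Energy minimizers in nonlinear elastostatics and the implicit function theorem. *Arch. Ration. Mech. Anal.* **114** (1991) 95–117.
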